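# Interior regularity and singular solutions for fourth-order variational inequalities with a uniformly elliptic curvature obstacle

Claude

*Autonomous unpublished manuscript*

**Keywords:** Fourth-order variational inequalities; Curvature obstacle; Optimality condition; A priori estimate; Singular solutions

## Abstract

The biharmonic variational inequality is studied under an obstacle $F(D^2y)\le 0$, where $F$ is any convex, uniformly elliptic function and the load belongs to $L^n$. In every dimension $n$ it is proved that $-\Delta y$ is locally bounded above and that $y$ is locally Hölder continuous. In the plane $y$ is locally in $H^3\cap C^{2,\alpha}$. For rotation invariant obstacles other than half-spaces, $y$ is locally $C^{1,1}$ in every dimension. It is then shown that the Brézis–Stampacchia regularity for the obstacle $\Delta y\le 1$ breaks down when the Laplacian in the obstacle is replaced by a suitable elliptic operator with constant coefficients. With a smooth load, the solution can fail to be $C^{2,1}$ for $n=4$, to be $C^{1,1}$ for $n=6$, and to have any prescribed Hölder exponent for $n=8$.

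## 1. Introduction

Fourth-order obstacle problems come in two main kinds, according as the obstacle acts on the displacement or on the curvature. For the first kind, Frehse [5] and Caffarelli and Friedman [6] obtained bounded second derivatives. For the second kind, numerical methods go back to Glowinski, Lions and Trémolières [2]. Brézis and Stampacchia [3] proved that, under constant bounds on $\Delta y$ and for smooth loads, the third derivatives are locally bounded in every dimension; see also Torelli [4].

Cao and Yang [1] rewrote the simply supported problem with the obstacle $\Delta y\le0$ as an optimal control problem. Their finite element analysis rests on the formula

$$-\Delta y=\max\{0,p\},\qquad -\Delta p=f. \tag{1.1}$$

Formula (1.1) and the argument of [3] both require the operator in the obstacle to be the one whose square is the energy. This is lost if the material is anisotropic, or if the obstacle is a nonlinear function of the curvatures.

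In this article we ask what regularity remains in that case. We allow any convex, uniformly elliptic obstacle $F(D^2y)\le0$. Inside the contact region $y$ solves $F(D^2y)=0$, which has the $C^{2,\alpha}$ theory of Evans and Krylov [9]. Away from that region $y$ solves the plate equation. One might therefore expect $y\in C^{2,\alpha}$.

We prove that this is true in the plane and false for $n\ge6$, even for a single linear constraint with constant coefficients. What survives in every dimension is one half of (1.1): the function $-\Delta y$ is a limit of subsolutions of uniformly elliptic equations. This gives Hölder continuity of $y$. For $n\ge8$ the Hölder exponent can be arbitrarily small. The Brézis–Stampacchia regularity already fails for $n=4$.

The closest earlier work is the following.

- Through the Airy function, the planar problem is the stress problem of perfect plasticity. Local $H^1$ regularity of the stress, which corresponds to $y\in H^3_{\rm loc}$, is known for several yield sets [7,8]. These include Drucker–Prager cones, which overlap with our class.
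- Singular minimizers of convex vectorial functionals were constructed in [10,11], among others, by designing the integrand. Our examples are scalar and have a quadratic energy.
- Our examples solve a fourth-order analogue of the anisotropic two-phase equations of [12,13]. The use of a cone that is wide for one operator, with a complement that is wide for the other, appears in Soave and Terracini [13].
- The use of an auxiliary elliptic problem to build competitors goes back to [14]. The subsolution property of $\Delta y$ (up to sign) for convex equations is classical [9]. In the plane we use Bernstein's determinant device [15, Chapter 12] and Widman's hole filling [17].

Section 2 contains the problem, an optimality condition and the main results. In Section 3 we approximate a solution by periodic ones. The a priori estimates are proved in Section 4 for all dimensions and in Section 5 for the plane. The singular solutions are constructed in Section 6.

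## 2. Fourth-order variational inequality and main results

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain. We write $\mathbb S$ for the symmetric $n\times n$ matrices, $A:X=\operatorname{tr}(AX)$, and $B_r$ for the ball of radius $r$, centered at the origin unless stated otherwise.

### 2.1. Fourth-order variational inequality

Let $F:\mathbb S\to\mathbb R$ be convex. Assume that, for some $0<\lambda\le1\le\Lambda$,

$$\lambda\operatorname{tr}Y\le F(X+Y)-F(X)\le\Lambda\operatorname{tr}Y\qquad\forall X,Y\in\mathbb S,\ Y\ge0. \tag{2.1}$$

Thus $F$ is a supremum of affine functions $A:X-c_A$ with $\lambda I\le A\le\Lambda I$. No smoothness of $F$ is assumed. Unless indicated otherwise, the constants $C$ and $\alpha\in(0,1)$ depend only on $n,\lambda,\Lambda$.

Put $\mathcal C=\{X:F(X)\le0\}$. A function $w\in H^2_{\rm loc}$ is called *admissible* if $D^2w\in\mathcal C$ a.e. Let $K$ be the set of admissible functions in $H^2(\Omega)\cap H^1_0(\Omega)$ (simply supported plate) or in $H_0^2(\Omega)$ (clamped plate). Given $f\in L^2(\Omega)$, the problem is to find $y\in K$ with

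$$\int_\Omega\Delta y\,\Delta(w-y)\ge\int_\Omega f(w-y)\qquad\forall w\in K. \tag{2.2}$$

There is at most one solution, since the difference of two solutions is harmonic and lies in $H_0^1(\Omega)$.

An admissible $y\in H^2_{\rm loc}(\Omega)$ is a *local solution* if the inequality in (2.2) holds for all admissible $w$ such that $w-y$ has compact support. Solutions of (2.2) are local solutions. As in [1], we write $u=-\Delta y$.

### 2.2. Optimality condition for a linear obstacle

**Lemma 2.1.** Let $\mathcal L,\mathcal A$ be homogeneous second-order operators with constant coefficients, and let $\beta\in\mathbb R$. Suppose that $y\in H^2_{\rm loc}(\Omega)$ and $\mu\in L^2_{\rm loc}(\Omega)$ satisfy

$$\mathcal L^2y+\mathcal A\mu=f,\qquad v:=\beta-\mathcal Ay\ge0,\qquad\mu\ge0,\qquad v\mu=0. \tag{2.3}$$

Then $\int\mathcal Ly\,\mathcal L(w-y)\ge\int f(w-y)$ for all $w\in H^2_{\rm loc}(\Omega)$ such that $\mathcal Aw\le\beta$ and $w-y$ has compact support. If $y$ and $\mu$ have compact support, no condition on the support of $w-y$ is needed.

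**Proof.** The difference of the two sides is $-\int\mu\,\mathcal A(w-y)=\int\mu(\beta-\mathcal Aw)\ge0$. □

If $\mathcal L=\mathcal A=\Delta$ and $\beta=0$, then $p=u-\mu$ turns (2.3) into (1.1). This separation uses the equality of the two operators.

### 2.3. Main results

In Theorems 2.1 and 2.2, $F$ is convex and satisfies (2.1), $y$ is a local solution in $\Omega\supset\overline B_1$, and $f\in L^n(B_1)$. We put

$$M=\|y\|_{H^2(B_1)}+\|f\|_{L^n(B_1)}+|F(0)|.$$

Other balls are reduced to $B_1$ by the scaling $r^{-2}y(x_0+rx)$.

**Theorem 2.1** (Regularity in every dimension).

(a) We have

$$\operatorname*{ess\,sup}_{B_{3/4}}u\le CM,\qquad\|y\|_{C^{0,\alpha}(B_{1/2})}\le CM.$$

(b) Suppose also that $\mathcal C$ is invariant under $X\mapsto RXR^T$ for all $R\in O(n)$, and is not a half-space. Then $\|D^2y\|_{L^\infty(B_{3/4})}\le C_F(1+M)$, where $C_F$ depends only on $F$.

The half-spaces excluded in (b) are the classical obstacles $\Delta y\le\beta$.

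**Theorem 2.2** (Regularity in the plane). If $n=2$, then

$$\|y\|_{H^3(B_{1/2})}+\|y\|_{C^{2,\alpha}(B_{1/2})}\le CM.$$

For the last theorem write $x=(x',x'')\in\mathbb R^m\times\mathbb R^{n-m}$, with partial Laplacians $\Delta'$ and $\Delta''$.

**Theorem 2.3** (Singular solutions). Let $m\in\{2,3,4\}$ and $4-m<\gamma<5-m$. There is $\kappa>1$ with the following properties.

(a) For every $n\ge2m$, the problem with $f=0$ and the obstacle $\kappa\Delta'y+\Delta''y\le0$ has a nonzero local solution $y_0\in H^2_{\rm loc}(\mathbb R^n)$ that is homogeneous of degree $\gamma$.

(b) Let $n=2m$ and $0\in\Omega$. There is $f\in C_c^\infty(\Omega)$ such that (2.2), with the obstacle $\kappa\Delta'y+\Delta''y\le1$ and either boundary condition, has a solution $y$ of the following form near the origin: a positive multiple of $y_0$ plus a smooth function.

Since $\gamma$ is not an integer, these solutions belong to no space $C^{k,\theta}$ with $k+\theta>\gamma$. The three cases are as follows.

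| Dimension | Degrees obtained | Property that fails |
|---|---|---|
| $n\ge4$ | $2<\gamma<3$ | bounded third derivatives |
| $n\ge6$ | $1<\gamma<2$ | bounded second derivatives |
| $n\ge8$ | $0<\gamma<1$ | any Hölder exponent independent of $\Lambda/\lambda$ |

After a linear change of variables, the obstacle in (b) is exactly $\Delta y\le1$, and the energy is a multiple of $\int(\Delta'y+\kappa\Delta''y)^2$.

We do not decide whether $D^2y$ is always locally bounded for $n=3,4,5$. Nor do we decide whether linear obstacles give bounded third derivatives for $n=2,3$.

## 3. Approximation by periodic problems

Two operations preserve admissibility. The first is mollification, because $\mathcal C$ is closed and convex. We write $y_t=y*\eta_t$, with a fixed radial mollifier $\eta\ge0$.

The second is a smooth minimum. Let $\Phi$ be smooth and convex with $0\le\Phi'\le1$. For $w_1,w_2\in C^2$,

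$$D^2\big(w_1-\Phi(w_1-w_2)\big)\le(1-\Phi')D^2w_1+\Phi'D^2w_2. \tag{3.1}$$

Hence $w_1-\Phi(w_1-w_2)$ is admissible if $w_1$ is admissible and $w_2$ is admissible where $\Phi'(w_1-w_2)>0$. We denote this function by $w_1\sqcap w_2$ when $\Phi$ is a fixed function with $\Phi(s)=s^+$ for $|s|\ge1$.

Let $T$ be the torus with period cell $(-4,4)^n$. A *periodic solution* with load $g\in L^2(T)$ is an admissible function $y$ on $\mathbb R^n$, equal to a quadratic polynomial plus an element of $H^2(T)$, such that

$$\int_T\Delta y\,\Delta(w-y)\ge\int_Tg(w-y)\quad\text{for all admissible }w\in y+H^2(T). \tag{3.2}$$

**Lemma 3.1.** A periodic solution satisfies $D^2y\in H^1(T)$.

**Proof.** Take $w=\frac12\big(y(\cdot+h)+y(\cdot-h)\big)$ in (3.2). This gives

$$\|u(\cdot+h)-u\|^2_{L^2(T)}\le C|h|^2\|g\|_{L^2(T)}\|D^2y\|_{L^2(T)}.$$

Thus $u\in H^1(T)$, and the claim follows by Fourier series. □

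**Lemma 3.2.** Let $y$ be a local solution in $\Omega\supset\overline B_1$. There are periodic solutions $z_j$, with loads equal to $f$ on $B_1$, such that $\Delta z_j\to\Delta y$ in $L^2(B_1)$ and $z_j\to y$ in $H^2(B_{7/8})$.

**Proof.** Put $J(w)=\int_{B_1}(\frac12|\Delta w|^2-fw)$. Fix $1<R_1<R_2<2$ with $\overline B_{R_2}\subset\Omega$, and let $\delta>0$ be small.

Let $P$ be a large positive multiple of $R_1^2-|x|^2$. Then $P$ is admissible, and $y_\delta\sqcap P$ equals $y_\delta$ on $B_1$ and equals $P$ near $\partial B_{R_2}$. Extend $(y_\delta\sqcap P)-P$ by zero to the period cell, and then periodically. Adding $P$ gives an admissible $\bar y\in P+H^2(T)$ with $\bar y=y_\delta$ on $B_1$.

For $k\ge1$, let $w_k$ minimize the coercive convex functional

$$J(w)+\int_{T\setminus B_1}\Big(\tfrac12|\Delta w|^2+k(w-\bar y)^2\Big)$$

among admissible $w\in\bar y+H^2(T)$. It is a periodic solution whose load equals $f$ on $B_1$.

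Comparison with $\bar y$ shows that $w_k-\bar y$ is bounded in $H^2(T)$ and tends to zero in $L^2(T\setminus B_1)$. Along a subsequence, $w_k-\bar y\rightharpoonup\zeta_\delta\in H^2_0(B_1)$, and $y_\delta+\zeta_\delta$ is admissible. The same comparison, with lower semicontinuity on $B_1$ and on $T\setminus B_1$, gives

$$J(y_\delta+\zeta_\delta)\le\limsup_{k\to\infty}J(w_k)\le J(y_\delta). \tag{3.3}$$

By (3.3), $\zeta_\delta$ stays bounded in $H_0^2(B_1)$ as $\delta\to0$. If $\zeta$ is a weak limit, then $y+\zeta$ is admissible and $J(y+\zeta)\le J(y)$. The variational inequality gives

$$J(y+\zeta)\ge J(y)+\tfrac12\|\Delta\zeta\|_{L^2(B_1)}^2.$$

Hence $\zeta=0$.

A diagonal sequence $z_j$ of the functions $w_k$ therefore satisfies $z_j\to y$ in $L^2(B_1)$ and $\limsup J(z_j)\le J(y)$. It follows that $\Delta z_j\to\Delta y$ strongly in $L^2(B_1)$. The interior $H^2$ estimate for the Laplacian finishes the proof. □

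The loads of $z_j$ outside $B_1$ are not controlled. The estimates below will not depend on them.

## 4. A priori estimate in every dimension

Let $\mathcal M(X)=\max\{A:X:\ \lambda I\le A\le\Lambda I\}$ be the Pucci operator. Then

$$\operatorname{tr}X\le\mathcal M(X),\qquad F(Z+X)\le F(Z)+\mathcal M(X). \tag{4.1}$$

We need two standard results.

**Lemma 4.1** (Krylov–Safonov estimates, [15, Theorem 9.20 and Corollary 9.24]). Let $A(x)$ be measurable with $\lambda I\le A\le\Lambda I$. Let $r<R$, $s\in C^2(B_R)\cap L^2(B_R)$ and $g\in L^n(B_R)$. If $A:D^2s\ge-g$, then

$$\sup_{B_r}s\le C_{r,R}\big(\|s\|_{L^2(B_R)}+\|g\|_{L^n(B_R)}\big).$$

If $|A:D^2s|\le g$, the same bound holds for $\|s\|_{C^{0,\alpha}(B_r)}$.

**Lemma 4.2.** For $\varphi,g\in C^\infty(\overline B_1)$ and $k>0$, there is $s\in C^2(B_1)\cap C(\overline B_1)$ with

$$\mathcal M(D^2s)+g=k(s-\varphi)^+\ \text{ in }B_1,\qquad s=\varphi\ \text{ on }\partial B_1.$$

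**Proof.** The equation is proper, and adding $\delta(|x|^2-1)$ to a subsolution makes it strict. So the comparison principle holds. For large $c$, the functions $\varphi\pm c(1-|x|^2)$ are barriers. Perron's method [16, Theorem 4.1] gives a continuous viscosity solution. It is locally Hölder continuous by [9, Proposition 4.10]. Since $\mathcal M$ is convex, it is then $C^2$ by [9, Theorems 6.6 and 8.1]. □

The next lemma replaces formula (1.1).

**Lemma 4.3.** Let $y$ be a periodic solution whose load equals $f\in L^n(B_1)$ on $B_1$. There are $s_t\in C^2(B_1)$ and $f_t\ge0$ such that $\mathcal M(D^2s_t)\ge-f_t$ in $B_1$ and, as $t\to0$,

$$s_t\to u\ \text{ in }L^2(B_1),\qquad f_t\to|f|\ \text{ in }L^n(B_1).$$

**Proof.** Let $\tau=c_0t^2$, where $c_0=\frac1{2n}\int|x|^2\eta$. By Lemma 3.1 and Taylor's formula, $(y-y_t)/\tau\to u$ in $H^1(T)$. Consequently

$$\|y_{t^2}-y\|_{H^1(T)}=O(t^4),\qquad\varphi_t:=\frac{y_{t^2}-y_t}{\tau}\to u\ \text{ in }H^1(T). \tag{4.2}$$

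The functions $\varphi_t$ are smooth. Choose smooth $f_t\ge0$ tending to $|f|$ in $L^n(B_1)$. By Lemma 4.2 we can solve

$$\mathcal M(D^2s_t)+f_t=k(s_t-\varphi_t)^+\ \text{ in }B_1,\qquad s_t=\varphi_t\ \text{ on }\partial B_1.$$

At a positive maximum of $s_t-\varphi_t$ we have $k(s_t-\varphi_t)\le\mathcal M(D^2\varphi_t)+f_t$. We may therefore fix $k=k(t)$ so large that $s_t\le\varphi_t+t$. It remains to show that $\psi=\varphi_t-s_t$ satisfies $\psi^+\to0$ in $L^2(B_1)$.

On the open set $\{\psi>0\}$ we have $\mathcal M(D^2s_t)=-f_t\le0$. By (4.1), on this set

$$\Delta s_t\le-f_t,\qquad F\big(D^2(y_t+\tau s_t)\big)\le0. \tag{4.3}$$

Let $\Phi$ be smooth and convex, with $0\le\Phi'\le1$ and $\Phi=0$ in a neighborhood of $(-\infty,0]$. Then $\zeta=\Phi(\psi)\ge0$ has compact support in $\{\psi>0\}$. We extend it periodically.

Since $\tau\psi=y_{t^2}-(y_t+\tau s_t)$, (3.1) and (4.3) show that $w=y_{t^2}-\tau\zeta$ is admissible. Insert $w$ in (3.2), integrate by parts, and divide by $\tau$. By (4.2),

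$$\int_{B_1}\nabla u\cdot\nabla\zeta\le\int_{B_1}|f|\zeta+O(t^2),$$

with an error independent of $\Phi$. The first inequality in (4.3) gives $\int\nabla s_t\cdot\nabla\zeta\ge\int f_t\zeta$. Subtracting, we obtain

$$\int_{B_1}|\nabla\zeta|^2\le\int_{B_1}\nabla\psi\cdot\nabla\zeta\le\int_{B_1}\nabla(\varphi_t-u)\cdot\nabla\zeta+\int_{B_1}(|f|-f_t)\zeta+O(t^2).$$

By (4.2) and Poincaré's inequality, $\|\zeta\|_{L^2(B_1)}\to0$ uniformly in $\Phi$. Letting $\Phi(s)$ tend to $s^+$ proves the lemma. □

**Proof of Theorem 2.1.** (a) We can write $\mathcal M(D^2s_t)=A(x):D^2s_t$ with a measurable $A$. Lemmas 4.1 and 4.3 then give, for periodic solutions,

$$\operatorname*{ess\,sup}_{B_{3/4}}u\le C\big(\|u\|_{L^2(B_1)}+\|f\|_{L^n(B_1)}\big). \tag{4.4}$$

By Lemma 3.2, (4.4) holds for every local solution.

Let $A_0$ be a subgradient of $F$ at $0$. Then $A_0:D^2y\le|F(0)|$. For small $\delta$, the smooth function $y_\delta$ therefore satisfies

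$$\Delta y_\delta\ge-CM,\qquad A_0:D^2y_\delta\le CM\qquad\text{in }B_{2/3}.$$

At each point, some convex combination of these two left-hand sides lies in $[-CM,CM]$. Hence $|A(x):D^2y_\delta|\le CM$, where $A(x)$ is a measurable convex combination of $I$ and $A_0$. Apply Lemma 4.1 and let $\delta\to0$.

(b) Since $\mathcal C$ is not a half-space, $F$ has an affine minorant $A:X-c_A$ in which $A>0$ is not a multiple of $I$. Let $a_1\ge\dots\ge a_n$ be the eigenvalues of $A$, and let $\xi_1\ge\dots\ge\xi_n$ be those of a matrix $X\in\mathcal C$. By rotation invariance,

$$nc_A\ge n\sum_ia_i\xi_i=\operatorname{tr}A\operatorname{tr}X+\sum_{i<j}(a_i-a_j)(\xi_i-\xi_j)\ge\operatorname{tr}A\operatorname{tr}X+(a_1-a_n)(\xi_1-\xi_n).$$

As $a_1>a_n$, it follows that $|X|\le C_F\big(1+(-\operatorname{tr}X)^+\big)$. Take $X=D^2y$ and use (4.4). □

## 5. A priori estimate in the plane

In this section $n=2$, and we prove Theorem 2.2. By Lemma 3.2 it is enough to treat a periodic solution $y$ with load $g$ equal to $f$ on $B_1$, and to obtain a bound in terms of

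$$M_1=\|y\|_{H^2(B_{7/8})}+\|f\|_{L^2(B_1)}+|F(0)|.$$

### 5.1. Penalized problem

Let $\Pi$ be the orthogonal projection of $\mathbb S$ onto $\mathcal C$. The choice $w=y\pm1$ in (3.2) gives $\int_Tg=0$. Let $z=z_\varepsilon$ minimize

$$\int_T\Big(\tfrac12|\Delta z|^2-g(z-y)+\tfrac1{2\varepsilon}\operatorname{dist}(D^2z,\mathcal C)^2\Big)$$

over $z\in y+H^2(T)$ with $\int_T(z-y)=0$.

Every weak limit of $z_\varepsilon$ is admissible and has no more energy than $y$, so it equals $y$. The energies converge as well, and thus $z_\varepsilon-y\to0$ strongly in $H^2(T)$.

Put $U=-\Delta z$ and $N=\varepsilon^{-1}(D^2z-\Pi D^2z)$. The Euler equation is

$$\int_T(-U\Delta\zeta+N:D^2\zeta)=\int_Tg\zeta\qquad\forall\zeta\in H^2(T). \tag{5.1}$$

Take $\zeta=2z-z(\cdot+h)-z(\cdot-h)$. Since the map $X\mapsto X-\Pi X$ is firmly nonexpansive, we obtain

$$\|D^3z\|_{L^2(T)}^2+\varepsilon\|\nabla N\|_{L^2(T)}^2=O(1)\qquad(\varepsilon\to0). \tag{5.2}$$

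Define

$$G(X)=\sup\frac{A:X-c_A}{\operatorname{tr}A},\qquad v=-G(\Pi D^2z)=\max\{0,-G(D^2z)\},$$

where the supremum is over the affine minorants of $F$. Then $\mathcal C=\{G\le0\}$, and

$$0\le v\le C(|F(0)|+|D^2z|),\qquad|\nabla v|\le C|D^3z|.$$

**Lemma 5.1.** (a) If $\zeta\in H_0^1(B_1)$ and $\nabla\zeta=0$ a.e. on $\{v=0\}$, then $\int\nabla U\cdot\nabla\zeta=\int f\zeta$.

(b) Let $\lambda_0=\lambda/(2\Lambda)$. For $\chi\in C_c^\infty(B_1)$ with $0\le\chi\le1$, and any $X_0\in\mathbb S$,

$$\lambda_0\int\chi^2|D^3z|^2\le\int\chi^2\nabla U\cdot\nabla v+C\int\chi|\nabla\chi|\,|D^2z-X_0|\,|D^3z|+O(\sqrt\varepsilon).$$

**Proof.** (a) By (5.2) we may integrate by parts in (5.1) and then use test functions in $H^1$. The term containing $N$ becomes $-\int\operatorname{div}N\cdot\nabla\zeta$. On $\{v>0\}$ we have $N=0$, and hence $\nabla N=0$ a.e. So this term vanishes.

(b) An increment $G(X+Y)-G(X)$ lies between the minimum and the maximum of $A:Y$ over the convex set $\{A\ge\lambda_0I,\ \operatorname{tr}A=1\}$. Put $X_k=D^2\partial_kz$. Differentiating along coordinate lines, we find at almost every point a matrix $A$ in this set, depending on $k$, such that

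$$\partial_kv=-A:(X_k-\varepsilon\partial_kN).$$

Also $\partial_kU=-\operatorname{tr}X_k$. By the Cayley–Hamilton theorem,

$$(\operatorname{tr}X_k)(A:X_k)=\operatorname{tr}(AX_k^2)+\det X_k\ge\lambda_0|X_k|^2+\det X_k.$$

Multiply by $\chi^2$, sum over $k$ and integrate. The terms containing $\varepsilon\partial_kN$ contribute $O(\sqrt\varepsilon)$ by (5.2). For the determinants, integrate by parts using

$$\det D^2\phi=\partial_1\big((\partial_1\phi-c)\partial_{22}\phi\big)-\partial_2\big((\partial_1\phi-c)\partial_{12}\phi\big),$$

with $\phi=\partial_kz$ and $c=(X_0)_{1k}$. □

### 5.2. Estimates in $H^3$ and $C^{2,\alpha}$

**Proof of Theorem 2.2.** Choose $\chi\in C_c^\infty(B_{7/8})$ with $\chi=1$ on $B_{3/4}$. Apply Lemma 5.1 with $\zeta=\chi^2v$ and $X_0=0$. Young's inequality gives

$$\limsup_{\varepsilon\to0}\int_{B_{3/4}}|D^3z|^2\le CM_1^2. \tag{5.3}$$

This proves the $H^3$ estimate.

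From now on the balls are centered at a point of $B_{5/8}$, and $r\le1/16$. Put

$$E(r)=\int_{B_r}|D^3z|^2,\qquad e^2=E(2r)-E(r).$$

By Fubini's theorem there is $r'\in(r,3r/2)$ such that the trace of $v$ on $\partial B_{r'}$ is in $H^1$ and has oscillation at most $Ce$. Let $\ell\ge0$ be its minimum. The trace and Poincaré inequalities give

$$\|v-\ell\|_{L^2(B_{2r}\setminus B_r)}\le Cre.$$

Take $\chi\in C_c^\infty(B_{2r})$ with $\ch=1$ on $B_{3r/2}$ and $|\nabla\chi|\le C/r$. Set

$$\zeta=v-\ell\ \text{ in }B_{r'},\qquad\zeta=\chi^2(v-\ell)^+\ \text{ outside }B_{r'}.$$

The two traces agree, so $\zeta\in H_0^1(B_{2r})$. On $\{v=0\}$ the function $\zeta$ takes only the values $-\ell$ and $0$. Hence $\nabla\zeta=0$ a.e. there, and Lemma 5.1(a) applies.

Moreover, $\nabla\zeta=\nabla v$ in $B_r$, and $\|\nabla\zeta\|_{L^2(B_{2r}\setminus B_r)}\le Ce$. Therefore

$$\int\chi^2\nabla U\cdot\nabla v\le Ce^2+\int f\zeta\le Ce^2+CrM_1\big(E(r)+e^2\big)^{1/2}.$$

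Now use Lemma 5.1(b), with $X_0$ the mean of $D^2z$ over $B_{2r}\setminus B_r$. We obtain

$$E(r)\le C\big(E(2r)-E(r)\big)+Cr^2M_1^2+O(\sqrt\varepsilon).$$

It follows that $\bar E=\limsup_{\varepsilon\to0}E$ satisfies

$$\bar E(r)\le\theta\bar E(2r)+Cr^2M_1^2,\qquad\theta=\frac C{C+1}<1.$$

Iteration from (5.3) gives $\bar E(r)\le CM_1^2r^{2\alpha}$. By lower semicontinuity, the same bound holds for $\int_{B_r}|D^3y|^2$. Morrey's Dirichlet growth theorem [15, Theorem 7.19] gives the $C^{2,\alpha}$ estimate. □

## 6. Singular solutions

### 6.1. A symmetry principle

Let $n=2m$, $r=|x'|$, $\rho=|x''|$, and $S(x',x'')=(x'',x')$. For $Q>1$ put

$$\mathcal L=Q^{-1}\Delta'+\Delta'',\qquad\mathcal A=\Delta'+Q^{-1}\Delta''.$$

The reflection $S$ exchanges these operators. In the variables $(\xi,x'')$, where $\xi=\sqrt Q\,x'$, we have

$$\mathcal L=\Delta_\xi+\Delta'',\qquad Q\mathcal A=\kappa\Delta_\xi+\Delta'',\qquad\kappa=Q^2. \tag{6.1}$$

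It is therefore enough to solve (2.3) for this pair of operators.

**Lemma 6.1.** Let $y\in H^2_{\rm loc}(\mathbb R^{2m})$, $u=-\mathcal Ly$ and $v=-\mathcal Ay$. Suppose that $u\circ S=u$, that $v\ge0$, and that $v=0$ on $\{r>\rho\}$. Then (2.3) holds with $f=0$, $\beta=0$ and $\mu=v\circ S$.

**Proof.** The operators commute, so $\mathcal Au=\mathcal Lv$ in distributions. Composing with $S$ gives $\mathcal Lu=\mathcal A\mu$, that is, $\mathcal L^2y+\mathcal A\mu=0$. Clearly $\mu\ge0$ and $v\mu=0$. □

Before the general construction we give a case that can be checked by hand.

**Example 1.** Let $m=5$ and $Q=7$, and put

$$y=\begin{cases}55\rho-58\,r^2/\rho+19\,r^4/\rho^3,&\rho\ge r,\\[2pt]-5r+14\,\rho^2/r+7\,\rho^4/r^3,&r\ge\rho.\end{cases}$$

At $r=\rho=1$, both expressions give $(y,\partial_ry,\partial_r^2y)=(16,-40,112)$. By homogeneity, $y$ is $C^2$ away from the origin and belongs to $H^2_{\rm loc}(\mathbb R^{10})$.

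In $\mathbb R^5$ we have $\Delta r^j=j(j+3)r^{j-2}$. This gives

$$7\mathcal Ly=\frac{960}{\max(r,\rho)}+\frac{1344\min(r,\rho)^2}{\max(r,\rho)^3},\qquad7\mathcal Ay=-3840\,\frac{(\rho^2-r^2)^+}{\rho^3}.$$

By Lemmas 6.1 and 2.1, $y$ is, in the variables of (6.1), a local solution with zero load. It is not differentiable at the origin.

### 6.2. Homogeneous solutions

Let $m$ and $\gamma$ be as in Theorem 2.3. Put $a=(\gamma+m-4)/2$ and $b=1-\gamma/2$. Then

$$0<a<\tfrac12,\qquad b\ne0,\qquad0\le a+b=\tfrac m2-1\le1.$$

The hypergeometric function $H(q)={}_2F_1(-a,b;m/2;-q)$ is analytic on $[0,\infty)$. It satisfies $H(0)=1$, $H'(0)=2ab/m$, and

$$\vartheta(\vartheta+a+b)H+q(\vartheta-a)(\vartheta+b)H=0,\qquad\vartheta=q\frac d{dq}. \tag{6.2}$$

Let $[0,q_0)$ be the maximal interval on which $H>0$. On this interval set $\omega=qH'/(bH)$. Then $\omega(0)=0$ and $\omega'(0)=2a/m>0$, and (6.2) becomes

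$$q(1+q)\omega'=q(1+\omega)(a-b\omega)-\omega(b\omega+a+b). \tag{6.3}$$

**Lemma 6.2.** We have $\omega'>0$ on $[0,q_0)$. Moreover, there is $Q\in(1,q_0)$ with

$$(Q^2-1)\,\omega'(Q)=1+2\omega(Q). \tag{6.4}$$

**Proof.** The inequalities $\omega'>0$ and $b\omega<a$ hold near $q=0$. Suppose that one of them first fails at $q_1$. Then $\omega(q_1)>0$ and $\omega'(q_1)\ge0$. If $b\omega(q_1)=a$, then (6.3) gives $\omega'(q_1)<0$, which is impossible. Otherwise $\omega'(q_1)=0$ and $\omega''(q_1)\le0$. But differentiating (6.3) at $q_1$ gives

$$q(1+q)\omega''=(1+\omega)(a-b\omega)>0.$$

Hence both inequalities hold throughout $[0,q_0)$.

Next we check that $q_0>1$. If $b>0$, then $H'\ge0$ and $q_0=\infty$. If $b<0$, then $m=2$ and $b=-a$. For $0\le q\le1$ we then have

$$H(q)=\sum_{j\ge0}\binom aj^2(-q)^j\ge1-a\sum_{j\ge1}\Big|\binom aj\Big|=1-a>0.$$

Suppose that (6.4) has no solution in $(1,q_0)$. By continuity from $q=1$,

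$$0<(q^2-1)\omega'<1+2\omega\qquad\text{on }(1,q_0).$$

Integrating from an interior point shows that $\omega$ is bounded. Since $(\log H)'=b\omega/q$, this forces $q_0=\infty$.

Thus $\omega$ increases to a finite limit $\omega_\infty>0$, and $q^2\omega'$ is bounded. Consequently $\sigma(q)=q(\omega_\infty-\omega(q))$ is nonnegative and bounded. The left side of (6.3) is bounded, so $a=b\omega_\infty$. Then (6.3) gives, as $q\to\infty$,

$$q^2\omega'=(a+b)\sigma-\omega_\infty(2a+b)+o(1).$$

Therefore

$$q\sigma'=\sigma-q^2\omega'=(1-a-b)\sigma+\omega_\infty(2a+b)+o(1).$$

Since $a+b\le1$ and $2a+b>0$, the right side is eventually bounded below by a positive constant. This contradicts the boundedness of $\sigma$. □

**Proof of Theorem 2.3(a).** First let $n=2m$, and take $Q$ from Lemma 6.2. On the cone $\Gamma=\{r<\rho\}$ put $q=Qr^2/\rho^2\in[0,Q)$, and define

$$h=\rho^{-2b}H(q),\qquad u=-\frac hb,\qquad v=(Q-Q^{-1})\big(\omega(Q)-\omega(q)\big)h.$$

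By Lemma 6.2, $v>0$ in $\Gamma$ and $v=0$ on $\partial\Gamma\setminus\{0\}$. Extend $v$ by zero, and extend $u$ by $u\circ S=u$. Both functions are locally Lipschitz away from the origin and homogeneous of degree $\gamma-2$. We claim that

$$\mathcal Au=\mathcal Lv\qquad\text{in }\mathcal D'(\mathbb R^{2m}\setminus\{0\}). \tag{6.5}$$

In $\Gamma$, direct differentiation and (6.2) give

$$\mathcal Lh=4\rho^{-2b-2}\big[q^{-1}\vartheta(\vartheta+a+b)+(\vartheta-a)(\vartheta+b)\big]H=0.$$

By (6.1), it follows that $\mathcal Ah=(Q-Q^{-1})\Delta_\xi h$. Furthermore,

$$\xi\cdot\nabla_\xi h=2b\,\omega h,\qquad\mathcal L(\xi\cdot\nabla_\xi h)=2\Delta_\xi h.$$

Hence, in $\Gamma$,

$$\mathcal Lv=-b^{-1}(Q-Q^{-1})\Delta_\xi h=\mathcal Au.$$

In $S\Gamma$ we have $\mathcal Au=(\mathcal Lu)\circ S=0=\mathcal Lv$.

It remains to compare the surface terms on $\partial\Gamma\setminus\{0\}$. The symbols of $\mathcal L$ and $\mathcal A$ take the same value $(1+Q^{-1})/2$ on the unit normal. So it suffices to show that the normal derivatives of $u$ and $v$ have equal jumps.

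The field $Z=\frac12(x''\cdot\nabla''-x'\cdot\nabla')$ is normal to $\partial\Gamma$ and is odd under $S$. In $\Gamma$ we have $Zq=-2q$ and $Zh=-b(1+2\omega)h$. The jumps, taken as the value from $\Gamma$ minus the value from $S\Gamma$, are therefore

$$[Zu]=2\big(1+2\omega(Q)\big)h,\qquad[Zv]=2(Q^2-1)\omega'(Q)h.$$

They agree by (6.4). This proves (6.5).

Since $\gamma$ is not an integer, the operator $\Delta_{S^{n-1}}+\gamma(\gamma+n-2)$ on the unit sphere is invertible. Working in the variables (6.1), we obtain $y_0\in C^2(\mathbb R^n\setminus\{0\})$, homogeneous of degree $\gamma$, with $-\mathcal Ly_0=u$.

By (6.5), $\mathcal Ay_0+v$ is $\mathcal L$-harmonic away from the origin. It is homogeneous of non-integer degree, so it vanishes. Finally, $\gamma-2>-n/2$, which gives $y_0\in H^2_{\rm loc}(\mathbb R^n)$.

Lemmas 6.1 and 2.1 now prove the assertion for $n=2m$. For $n>2m$, regard $y_0$ and $\mu$ as independent of the additional variables. Then (2.3) still holds. □

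For $m=3,4$ we have $b>0$, so $u\to-\infty$ at the origin. Thus the bound on $u$ in Theorem 2.1(a) cannot be made two-sided when $n\ge6$.

### 6.3. Boundary value problems with a smooth load

**Proof of Theorem 2.3(b).** Let $y_0$, $v$ and $\mu=v\circ S$ be as above.

*Step 1. Closing the contact region.* Choose a smooth function $\varphi$ that is positive on $(0,2)$, with $\varphi(r)=r^2$ for $r\le1$ and $\varphi(r)=2-r$ for $r\ge3/2$. The set $D=\{\rho^2<\varphi(r)\}$ agrees with $S\Gamma$ in $B_1$. Its closure lies in some ball $B_R$, and $\partial D\setminus\{0\}$ is smooth.

Take $\chi\in C_c^\infty(B_1)$ with $0\le\chi\le1$ and $\chi=1$ near the origin. Put

$$\tilde v=\chi v+(1-\chi)\big(\rho^2-\varphi(r)\big)^+.$$

Then $\tilde v\ge0$ and $\tilde v=0$ on $D$. On $\partial D\setminus\{0\}$, the normal derivative of $\tilde v$ from outside is positive.

Let $Y\in H^4_{\rm loc}(B_{3R})$ solve $\mathcal A^2Y=\tilde v$. Set $y_1=-\mathcal AY$ and $\mu_1=\mathcal L^2Y$. Then

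$$-\mathcal Ay_1=\tilde v,\qquad\mathcal L^2y_1+\mathcal A\mu_1=0.$$

Near the origin, $y_1-y_0$ is $\mathcal A$-harmonic and hence smooth. So is $\mu_1-\mu$ smooth there, because $\mathcal A(\mu_1-\mu)=-\mathcal L^2(y_1-y_0)$.

*Step 2. Correcting the multiplier.* Near a point of $\partial D\setminus\{0\}$, let $d$ be the signed distance to $\partial D$, positive outside $D$. For smooth $\phi$ and $j\ge1$,

$$\mathcal A^2(\phi\,d_+^{\,j+4})=c_j\phi\,d_+^{\,j}+d_+^{\,j+1}\cdot(\text{a smooth function}),$$

where $c_j$ is smooth and positive. By induction and interior elliptic regularity, for every $k$ we can write $Y$ locally as a finite sum $\sum_{j\ge1}\phi_jd_+^{\,j+4}$ plus a $C^k$ function. Here $\phi_1>0$, by the sign of the normal derivative of $\tilde v$.

It follows that $\mu_1$ is continuous across $\partial D\setminus\{0\}$ and smooth up to it from either side. Its outward normal derivative is strictly larger from outside than from inside.

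By smooth extension and a partition of unity, there is $\psi\in C^\infty(B_{3R})$ equal to $\mu_1$ outside $\overline D$ and to $\mu_1-\mu$ near the origin. Put $\tilde\mu=\mu_1-\psi$. This function vanishes outside $D$ and equals $\mu$ near the origin. By the sign of the jump, it is positive in $D$ near every other point of $\partial D$.

After changing $\psi$ by an element of $C_c^\infty(D)$, we therefore have $\tilde\mu\ge0$ everywhere. Moreover, $\mathcal L^2y_1+\mathcal A\tilde\mu=-\mathcal A\psi$ is smooth.

*Step 3. The boundary conditions.* The function $y_1$ is continuous, and smooth outside $\overline D$. Let $P$ be a large positive multiple of $4R^2-|x|^2$. Then $y_1\sqcap P$ equals $y_1$ on $B_{3R/2}$ and equals $P$ near $\partial B_{5R/2}$.

Put $y=(y_1\sqcap P)-P$ in $B_{5R/2}$, and extend $y$ by zero. By (3.1),

$$\mathcal Ay\le\beta:=-\mathcal AP,$$

with equality on $D$. Here $\beta$ is a positive constant. The function $f=\mathcal L^2y+\mathcal A\tilde\mu$ is smooth and has compact support.

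Thus (2.3) holds with compactly supported $y$ and $\tilde\mu$. Pass to the variables (6.1) and multiply by a constant, so that the right side of the obstacle becomes $1$. The scaling $t^2y(x/t)$, with $t$ small, moves all supports into $\Omega$. By the last assertion of Lemma 2.1, the resulting function solves (2.2) for both boundary conditions. Near the origin it is a positive multiple of $y_0$ plus a smooth function. □
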